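# Singular Multipliers for First Order State Constraints in Stochastic Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the necessary conditions of Frankowska and Lü for stochastic evolution equations, a state constraint in expectation has a multiplier of bounded variation. We determine how far this can be improved when the control enters the drift linearly at quadratic cost, the control region is convex, and the constraint is nondegenerate and of first order. Under Hölder conditions in time, a normal multiplier has no atom at an interior time where the filtration is left continuous. Conversely, every finite nonatomic measure on $(0,T)$ is the interior part of the unique multiplier of a scalar linear quadratic problem with a control constraint and a bounded random terminal price. If the filtration is Brownian and the correction term of the adjoint equation is $p$-integrable in time, the interior part vanishes on sets of Hausdorff dimension less than $(p-2)/(2p-2)$. In the scalar problem this dimension is attained for Baire generic prices.

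## 1. Introduction

Fix $T>0$ and a filtered probability space $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfying the usual conditions. Let $W$ be a cylindrical $\mathbb F$-Brownian motion on a separable Hilbert space $V\neq\{0\}$. The filtration may be larger than the one generated by $W$. Let $H$ and $H_1$ be separable Hilbert spaces, let $A$ generate a contractive $C_0$-semigroup $S(\cdot)$ on $H$, and let $B\in\mathcal L(H_1;H)$. Consider the system
$$
dx=\big(Ax+a(t,x)+Bu\big)dt+b(t,x)\,dW,\qquad x(0)=\nu_0, \tag{1.1}
$$
with the cost
$$
\mathcal J(\nu_0,u)=h_0(\nu_0)+\mathbb E\Big[\int_0^T\Big(f(t,x)+\frac12|u|^2\Big)dt+h(x(T))\Big] \tag{1.2}
$$
and the state constraint
$$
\mathbb E\,g(x(t))\le0\quad\text{for all }t\in[0,T]. \tag{1.3}
$$
Let $\mathcal K_a\subset H$ be closed, and let $U\subset H_1$ be nonempty, closed and convex.

**Problem (OP).** Minimize (1.2) over $\nu_0\in\mathcal K_a$ and $U$-valued $u\in L^2_{\mathbb F}(0,T;H_1)$, subject to (1.1) and (1.3).

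Frankowska and Lü [8] derived necessary conditions for problems of this type, allowing also a nonconvex $U$ and a controlled diffusion. The finite dimensional theory is in [9]. The constraint (1.3) enters their adjoint equation through a process $\psi$ of bounded variation. This amounts to $d\psi=g_x(\bar x)\,d\mu$ for a finite measure $\mu$ (see Remark 2.1). We ask which measures actually occur.

For ordinary differential equations, the multiplier is much better than a measure. If the cost is strongly convex in the control and the constraint is nondegenerate and of first order, then $\mu$ has a bounded density in $(0,T)$. This goes back to Hager [11]; see [7, 10] for extensions. Daudin [3, Theorem 2.2] reached the same conclusion for diffusions with additive nondegenerate noise, smooth deterministic data and no control constraint. In the related theory of mean reflection [2], the reflecting term of a forward equation is absolutely continuous for a $C^2$ loss function [1, Proposition 2.6]. Qian [12, Proposition 10.13] obtains a singular reflecting term from a merely continuous obstacle.

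These results suggest that $\psi$ in [8] should be absolutely continuous whenever the constraint is nondegenerate and of first order. We disprove this by examples that combine a control constraint with a random terminal cost, both of which [8] allows. Call a normal multiplier *regular* if the assumptions (AS1)–(AS4) of Section 2 hold. These are stochastic counterparts of the classical hypotheses. Our results are the following.

- Every finite nonatomic measure on $(0,T)$ is the restriction of a regular multiplier, even in a Brownian filtration.
- A regular multiplier can have an atom at $t\in(0,T)$ if and only if $\mathcal F_{t-}\ne\mathcal F_t$.
- Suppose the filtration is Brownian and the correction term $Y$ of the adjoint equation is in $L^p(0,T;L^2(\Omega))$. Then a regular multiplier vanishes on subsets of $(0,T)$ of Hausdorff dimension less than
$$
d_p=\frac{p-2}{2p-2}\quad(2\le p<\infty),\qquad d_\infty=\frac12 .
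$$
This dimension is attained for generic data in our examples. In particular, a bounded $Y$ does not exclude a purely singular interior part.

All these examples come from one scalar linear quadratic problem with time-independent dynamics and constraints. Its optimal control and its multiplier are unique. We make no claim about problems with smooth deterministic data.

Section 2 contains the assumptions and three lemmas. Section 3 proves the regularity that does hold, and Section 4 gives the examples. A technical lemma is proved in the Appendix.

## 2. Preliminaries

### 2.1. Notations and assumptions

We write $\|\cdot\|$ for the $L^2(\Omega)$ norm and $\mathcal L_2$ for the Hilbert–Schmidt operators from $V$ to $H$. The space $L^p_{\mathbb F}(0,T;X)$ consists of the progressively measurable processes with $\mathbb E\int_0^T|\cdot|_X^p\,dt<\infty$. Further, $\Pi_U$ is the projection onto $U$, $\mathcal N$ is the Clarke normal cone, and $\mathcal H^d$ is the Hausdorff measure. The constant $C$ may differ from one occurrence to the next.

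**(AS1)** *The maps $a,b,f$ are progressively measurable, $h$ is $\mathcal F_T$-measurable, and $g,h_0$ are deterministic. All of them have uniformly Lipschitz derivatives in $x$. Their values and derivatives at $x=0$ are bounded, and $a_x,b_x$ are bounded.*

Let $(\bar\nu_0,\bar x,\bar u)$ be an optimal triple, and put
$$
\gamma(t)=\mathbb E g(\bar x(t)),\qquad \mathcal I=\{t\in[0,T]\mid\gamma(t)=0\}.
$$
Let $\lambda_0\in\{0,1\}$, and let $\mu$ be a finite nonnegative measure on $[0,T]$. The adjoint equation is
$$
dy=-\big(A^*y+\mathbb H_x[t]\big)dt+g_x(\bar x)\,d\mu+Y\,dW,\qquad y(T)=-\lambda_0h_x(\bar x(T)), \tag{2.1}
$$
where $\mathbb H_x[t]=a_x^*y+b_x^*Y-\lambda_0f_x$ is evaluated along $\bar x$.

We understand (2.1) in the transposition sense [8, Definition 3.1 and Lemma 3.5]. In particular, $y$ is adapted and càdlàg as a map into $L^2(\Omega;H)$, and $Y\in L^2_{\mathbb F}(0,T;\mathcal L_2)$. Let $s\le t$, $\eta\in L^2(\Omega,\mathcal F_s;H)$ and $f_2\in L^2_{\mathbb F}(s,t;\mathcal L_2)$, and put
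$$
\phi(r)=S(r-s)\eta+\int_s^rS(r-\tau)f_2(\tau)\,dW(\tau).
$$
Subtracting the defining identities on $[s,T]$ and $[t,T]$ gives
$$
\begin{aligned}
\mathbb E\langle\phi(t),y(t)\rangle-\mathbb E\langle\eta,y(s)\rangle
={}&\mathbb E\int_s^t\big(\langle f_2,Y\rangle-\langle\phi,\mathbb H_x[r]\rangle\big)dr\\
&+\int_{(s,t]}\mathbb E\langle\phi(r),g_x(\bar x(r))\rangle\,d\mu(r).
\end{aligned}\tag{2.2}
$$

**Definition 2.1.** A pair $(\lambda_0,\mu)\ne(0,0)$ is a *multiplier* if $\mu$ is concentrated on $\mathcal I$ and
$$
B^*y-\lambda_0\bar u\in\mathcal N_U(\bar u)\ \text{ a.e.},\qquad
\mathbb Ey(0)-\mu(\{0\})g_x(\bar\nu_0)-\lambda_0h_{0,x}(\bar\nu_0)\in\mathcal N_{\mathcal K_a}(\bar\nu_0). \tag{2.3}
$$
If $\lambda_0=1$, we call $\mu$ a *normal multiplier*. The first condition then reads $\bar u=\Pi_U(B^*y)$.

**Remark 2.1.** These are the conditions of [8, Theorems 3.1 and 3.2], with a possible atom at $0$ written out. To see this, let
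$$
Lz=\mathbb E\langle g_x(\bar x),z\rangle\big|_{\mathcal I},\qquad z\in L^2_{\mathbb F}(\Omega;C([0,T];H)).
$$
In [8] one assumes $\|g_x(\bar x)\|>0$ on $\mathcal I$, and the functional $\Lambda z=\mathbb E\int\langle z,d\psi\rangle$ is nonpositive on $\{Lz<0\}$.

Taking $z=\varphi\,g_x(\bar x)$ with $\varphi\in C[0,T]$ shows that $L$ maps onto $C(\mathcal I)$. By continuity, $\Lambda\le0$ on $\{Lz\le0\}$. So $\Lambda$ vanishes on $\ker L$ and induces a positive functional on $C(\mathcal I)$. Hence $\Lambda z=\int Lz\,d\mu$ for a unique $\mu\ge0$. Testing with $z(r)=\min\{1,j(r-s)^+\}\phi(r)$ and letting $j\to\infty$ shows that $d\psi$ and $g_x(\bar x)d\mu$ give the same transposition solution.

For a normal multiplier, put $w=B^*y$ and $\mathbf n(t)=B^*g_x(\bar x(t))$.

**(AS2)** $|(S(t)-I)B|_{\mathcal L(H_1;H)}\le C\sqrt t$ *for $t\in[0,T]$.*

**(AS3)** *There is a function $\theta$ such that, for all $s,t\in[0,T]$,*
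$$
\gamma(t)=\gamma(0)+\int_0^t\big(\theta+\mathbb E\langle\mathbf n,\bar u\rangle\big)dr,\qquad
|\theta(t)-\theta(s)|+\|\mathbf n(t)-\mathbf n(s)\|\le C|t-s|^{1/2}.
$$

**(AS4)** *There are $c_0,r_0>0$ such that, for $t\in\mathcal I\cap(0,T)$ and $0\le r\le r_0$,*
$$
\mathbb E\big\langle\mathbf n(t),\ \Pi_U(w(t-)+r\mathbf n(t))-\Pi_U(w(t-))\big\rangle\ge c_0r .
$$

**Remark 2.2.** Suppose that $H$ is finite dimensional, $U$ is bounded, $a$ and $b$ depend only on $x$, and $g$ has bounded second and third derivatives. Then (AS2) is clear and (AS3) follows from Itô's formula.

Assumption (AS4) expresses that the constraint is of first order and independent of the control constraint. It is a uniform version of the monotonicity in normal directions used in [7]. For $U=H_1$ it reads $\|\mathbf n(t)\|^2\ge c_0$, which corresponds to the transversality assumption of [3].

### 2.2. Auxiliary results

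**Lemma 2.1.** *Let $2<p\le\infty$, and let $m$ be a finite measure on $(0,T)$. Suppose that $m([s,t])^2\le\int_s^t\Phi\,dr$ for all $0<s\le t<T$, where $0\le\Phi\in L^{p/2}(0,T)$. Then $m(E)=0$ for every Borel set $E$ with $\mathcal H^{d_p}(E)=0$.*

*Proof.* Cover $E$ by open intervals $I_j\subset(0,T)$ with $\sum|I_j|^{d_p}<\varepsilon$. Since $r\mapsto r^{d_p}$ is subadditive, we may pass to the components of their union and assume them disjoint. For $p<\infty$, two applications of Hölder's inequality give
$$
m(E)\le\sum_j|I_j|^{\frac12-\frac1p}\Big(\int_{I_j}\Phi^{p/2}dr\Big)^{\frac1p}\le\varepsilon^{1-\frac1p}\,|\Phi|_{L^{p/2}}^{1/2}.
$$
For $p=\infty$ we have $m(E)\le\varepsilon|\Phi|_{L^\infty}^{1/2}$. ∎

**Lemma 2.2.** *Let $R\ge2$, and let $X$ be a random variable with $|X|\le R$ and $\mathbb EX=1$. There is a unique number $\kappa(X)$ such that*
$$
\mathbb E\big(X-\kappa(X)\big)^+=1,
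$$
*and it lies in $[0,R-1]$. For any two such variables,*
$$
|\kappa(X)-\kappa(X')|\le R\,\mathbb E|X-X'|. \tag{2.4}
$$

*Proof.* The function $c_X(k)=\mathbb E(X-k)^+$ is convex and nonincreasing, with $c_X(0)\ge1\ge c_X(R-1)$ and $c_X(R)=0$. So it takes the value $1$ exactly once, at a point of $[0,R-1]$. By convexity,
$$
c_X(k)\ge1+(\kappa(X)-k)/R\qquad\text{for }k\le\kappa(X).
$$
If $\kappa(X')\le\kappa(X)$, take $k=\kappa(X')$ and use $c_X(k)-c_{X'}(k)\le\mathbb E|X-X'|$. ∎

The last lemma follows from the superposition principle ([6]; [13, Theorem 2.5]) and uniqueness in law for equations with Lipschitz coefficients.

**Lemma 2.3.** *Let $\varsigma:[0,T]\times\mathbb R\to\mathbb R$ be Borel. Suppose that $\varsigma(t,\cdot)$ is bounded by $L(t)$ and $L(t)$-Lipschitz, where $L\in L^2(0,T)$. Let $(\mathbf p_t)_{t\in[0,T]}$ be a weakly continuous family of probability measures such that*
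$$
\int\varphi\,d\mathbf p_t=\varphi(1)+\frac12\int_0^t\!\!\int\varsigma(s,\cdot)^2\varphi''\,d\mathbf p_s\,ds\qquad\text{for all }\varphi\in C_c^2(\mathbb R),\ t\in[0,T].
$$
*Then the strong solution of the scalar equation $dX=\varsigma(t,X)\,dW$, $X(0)=1$, has law $\mathbf p_t$ at each time $t$.*

## 3. Regularity of multipliers

**Theorem 3.1.** *Let $\mu$ be a normal multiplier for Problem (OP), and let (AS1)–(AS4) hold.*

*(i) If $t\in(0,T)$ and $\mathcal F_{t-}=\mathcal F_t$, then $\mu(\{t\})=0$.*

*(ii) If $\mathbb F$ is the augmented filtration of $W$, then*
$$
\mu([s,t])^2\le C\int_s^t\big(1+\|Y(r)\|^2\big)dr,\qquad0<s\le t<T. \tag{3.1}
$$
*If moreover $\|Y(\cdot)\|\in L^p(0,T)$ with $2<p\le\infty$, then $\mu(E)=0$ for every Borel set $E\subset(0,T)$ with $\mathcal H^{d_p}(E)=0$.*

*Proof.* **Step 1.** We first estimate the increments of $w$. For $s<t$, let
$$
\zeta(r)=\zeta_0+\int_s^r\varphi\,dW
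$$
be $H_1$-valued, with $\zeta_0$ measurable for $\mathcal F_s$ and $\|\zeta(t)\|\le1$. Apply (2.2) with $\eta=B\zeta_0$ and $f_2=B\varphi$.

By (AS2), $\|\phi(r)-B\zeta(r)\|\le C\sqrt{t-s}$ on $[s,t]$. With (AS3) and the martingale property of $\zeta$, this gives
$$
\big|\mathbb E\langle\phi(r),g_x(\bar x(r))\rangle-\mathbb E\langle\zeta_0,\mathbf n(s)\rangle\big|\le C\sqrt{t-s}.
$$
The term containing $\mathbb H_x\in L^2_{\mathbb F}(0,T;H)$ is also at most $C\sqrt{t-s}$. Hence
$$
\Big|\mathbb E\langle\zeta(t),w(t)\rangle-\mathbb E\big\langle\zeta_0,w(s)+\mu((s,t])\mathbf n(s)\big\rangle-\mathbb E\int_s^t\langle B\varphi,Y\rangle dr\Big|\le C\sqrt{t-s}. \tag{3.2}
$$
Choose $\varphi=0$ and take the supremum over $\zeta_0$. Passing then to the left limit in $s$, we obtain
$$
\big\|\mathbb E(w(t)\mid\mathcal F_{s-})-w(s-)-\mu([s,t])\mathbf n(s)\big\|\le C\sqrt{t-s},\qquad0<s\le t. \tag{3.3}
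$$

**Step 2.** We compare the slopes of $\gamma$ at two contact times, as in the deterministic theory [7, 10, 11]. The function
$$
\dot\gamma(t)=\theta(t)+\mathbb E\langle\mathbf n(t),\Pi_U(w(t))\rangle
$$
is càdlàg, and $\gamma$ is a primitive of it. Let $s\le t$ belong to $\mathcal I\cap(0,T)$. Both are maximum points of $\gamma$, so $\dot\gamma(t)\le0\le\dot\gamma(s-)$. Put
$$
m=\mu([s,t]),\qquad\Delta=\|w(t)-\mathbb E(w(t)\mid\mathcal F_{s-})\|.
$$
Since $\Pi_U$ is $1$-Lipschitz, (3.3) and (AS3) yield
$$
0\ge\dot\gamma(t)-\dot\gamma(s-)\ge\mathbb E\big\langle\mathbf n(s),\Pi_U(w(s-)+m\mathbf n(s))-\Pi_U(w(s-))\big\rangle-C\big(\sqrt{t-s}+\Delta\big).
$$
By (AS4) and the monotonicity of $\Pi_U$, the expectation is at least $c_0\min\{m,r_0\}$. As $m\le\mu([0,T])$, it follows that
$$
\mu([s,t])\le C\big(\sqrt{t-s}+\Delta\big). \tag{3.4}
$$
Taking $s=t$ proves (i), because $\mu$ is concentrated on $\mathcal I$.

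**Step 3.** In the filtration of $W$ we have $\mathcal F_{s-}=\mathcal F_s$, and $w(t)-\mathbb E(w(t)\mid\mathcal F_s)$ is a stochastic integral over $[s,t]$. Taking $\zeta_0=0$ and the supremum over $\varphi$ in (3.2), we get
$$
\Delta^2\le C\int_s^t(1+\|Y\|^2)\,dr.
$$
So (3.4) gives (3.1) for $s,t\in\mathcal I$. A general interval either misses $\mathcal I$, or can be shrunk to its first and last points in $\mathcal I$ without changing its mass. The last assertion follows from Lemma 2.1. ∎

**Remark 3.1.** The value of $y(T)$ was not used, so the final state constraints of [8] may be added. On the other hand, (i) has no analogue for a controlled diffusion. Take any finite measure $m$ on $(0,T]$ and put $\zeta(t)=1+2m((t,T])$. Consider $dx=u\,dW$ with $x(0)=0$, the constraint $\mathbb Ex(t)^2\le t$, and the cost
$$
\mathbb E\Big[\frac12\int_0^Tu^2dt-x(T)\int_0^T\zeta\,dW\Big].
$$
Up to a constant, the Lagrangian associated with $m$ is $\mathbb E\int_0^T\zeta\,(u^2/2-u)\,dt$. Hence $\bar u=1$ is optimal, with Lagrange multiplier $m$.

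## 4. Singular multipliers

From now on $W$ is scalar (one coordinate of the cylindrical motion), and the filtration is arbitrary. Fix $R\ge2$ and an $\mathcal F_T$-measurable $\xi$ with $|\xi|\le R$ and $\mathbb E(\xi\mid\mathcal F_0)=1$.

**Problem (P$_\xi$).** Minimize
$$
\nu_0+\mathbb E\Big[\frac12\int_0^Tu^2dt+(R-\xi)\,x(T)\Big]
$$
over $\nu_0\in\mathbb R$ and controls with values in $U=[0,2R]$, subject to
$$
dx=(u-1)\,dt+dW,\qquad x(0)=\nu_0,\qquad\mathbb Ex(t)\ge0\ \text{ for all }t\in[0,T].
$$

One may think of $x$ as a stock, $u$ as a production rate, and $R-\xi$ as the random price of disposing of the final stock. This is Problem (OP) with $g(x)=-x$.

It also belongs to the class of [8]. To put it in Mayer form, add a state with drift $u^2/2$ and initial value $\nu_0$, and cut off the drifts smoothly outside a neighborhood of $U$. Then (AS1)–(AS8) of [8] hold. The remaining assumption of [8] concerns only the probability space.

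Put
$$
M(t)=\mathbb E(\xi\mid\mathcal F_t),\qquad F(t)=\kappa(M(t)). \tag{4.1}
$$
By Jensen's inequality and (2.4), $F$ is nondecreasing and right continuous, and $F(0)=0$.

**Proposition 4.1.** *Problem (P$_\xi$) has the unique solution $\bar\nu_0=0$, $\bar u=(M-F)^+$. It has exactly one multiplier, namely*
$$
\lambda_0=1,\qquad\mu=dF+(R-F(T))\,\delta_T, \tag{4.2}
$$
*and (AS1)–(AS4) hold. If $M=1+\int_0^\cdot Z\,dW$, then $Y=Z$.*

*Proof.* The measure (4.2) has mass $R$, and $\mu((t,T])=R-F(t)$ for $t<T$. By Fubini's theorem,
$$
\mathcal J(\nu_0,u)-\int\mathbb Ex\,d\mu=\mathbb E\int_0^T\Big(\frac12u^2-(M-F)u\Big)dt+\text{const}.
$$
Since $M-F\le R$, the integrand is minimized over $U$ at $\bar u$. Also $\mathbb E\bar u(t)=1$, so $\mathbb E\bar x\equiv0$. Thus every admissible pair satisfies
$$
\mathcal J(\nu_0,u)-\mathcal J(0,\bar u)\ge\int\mathbb Ex\,d\mu+\frac12\mathbb E\int_0^T|u-\bar u|^2dt\ge0.
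$$
If the left side vanishes, then $u=\bar u$ and hence $R\nu_0=0$.

For any pair $(\lambda_0,\mu')$, identity (2.2) gives the adjoint state
$$
y(t)=\lambda_0(M(t)-R)+\mu'((t,T]).
$$
If $M=1+\int Z\,dW$, it also gives $Y=\lambda_0Z$. The second condition in (2.3) becomes $\mu'([0,T])=\lambda_0R$. Therefore (4.2) is a multiplier, and every multiplier has $\lambda_0=1$.

For (4.2) we have $w=M-F$ on $[0,T)$. From $w\le R$ and $\mathbb Ew(t)^+=1$ we get
$$
\mathbb P\big(w(t)>\tfrac12\big)\ge\frac1{2R}, \tag{4.3}
$$
and likewise for $w(t-)$. On the event in (4.3), $w(t)$ is interior to $U$. The adjoint state of another multiplier $\mu'$ differs from $w(t)$ by a deterministic number, and has the same projection for a.e. $t$. That number is therefore zero for a.e. $t$. Since the total masses agree, $\mu'=\mu$.

Finally, (AS1) and (AS2) are clear, and (AS3) holds with $\theta=1$ and $\mathbf n=-1$. By (4.3),
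$$
\mathbb E\big[w(t-)^+-(w(t-)-r)^+\big]\ge\frac r{2R}\qquad\text{for }0\le r\le\tfrac12,
$$
which is (AS4). ∎

**Remark 4.1.** By (4.3), the optimal control is interior with probability bounded below. This is the counterpart of Hager's independence condition. If $\xi$ is deterministic, or if $U$ is replaced by $\mathbb R$, the same computation gives $\bar u=M$ and $\mu=R\delta_T$. The interior part of $\mu$ is thus produced by the martingale $M$ and the control constraint together.

Our first main result is the following.

**Theorem 4.1.** *(i) Let $m$ be a finite nonatomic measure on $(0,T)$, and let $R\ge m((0,T))+2$. There is a price $\xi=1+\int_0^TZ\,dW$, with $|\xi|\le R$ and $Z$ square integrable and adapted to the filtration of $W$, such that the multiplier of (P$_\xi$) equals $m$ on $(0,T)$.*

*(ii) If $t\in(0,T)$ and $\mathcal F_{t-}\ne\mathcal F_t$, there are $R$ and $\xi$ such that the multiplier of (P$_\xi$) has an atom at $t$.*

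Together with Theorem 3.1 and Proposition 4.1, this gives:

**Corollary 4.1.** *Suppose $\mathcal F_{t-}=\mathcal F_t$ for all $t\in(0,T)$. The restrictions to $(0,T)$ of normal multipliers satisfying (AS1)–(AS4) are exactly the finite nonatomic measures.*

For (i) we need a martingale with a prescribed function $\kappa(M(t))$. A deterministic time change of a diffusion would have the right laws. However, its quadratic variation would in general be singular, so it could not be an integral against $W$. We shall use the singular clock only at the level $F(t)$, and absolutely continuous clocks in thin nested layers around that level.

Let $\sigma(x)=(R^2-x^2)^+/R$. On an auxiliary space, let $X$ solve $dX=\sigma(X)\,dW$ on $[0,\infty)$ with $X(0)=1$. Put
$$
\Gamma(v,x)=\mathbb E(X(v)-x)^+,\qquad k(v)=\kappa(X(v)).
$$

**Lemma 4.1.** *(i) For $v>0$, $X(v)$ takes values in $(-R,R)$ and has a density $\rho(v,\cdot)$. On $(0,\infty)\times(-R,R)$ the function $\Gamma$ is smooth, $\Gamma_{xx}=\rho>0$, and $\Gamma_v=\frac12\sigma^2\rho$.*

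*(ii) The function $k$ is continuous on $[0,\infty)$, and smooth with $k'>0$ on $(0,\infty)$. Moreover $k(0)=0$ and $k(\infty)>R-2$. For each $v_1$, $\rho$ is bounded on $\{0<v\le v_1,\ |x-k(v)|\le\frac12\}$.*

*(iii) For each compact $J\subset(0,\infty)$ there is $\varepsilon_J\in(0,1)$ with the following property. Let $\Theta\in C^\infty(\mathbb R)$ be constant on $\{|z|\ge\frac12\}$, with $|\Theta-v_0|_{C^3}\le\varepsilon_J$ for some $v_0\in J$. Then $z\mapsto z+k(\Theta(z))$ has an inverse $z(\cdot)$ with $\frac12\le z'\le2$. Moreover, with $\vartheta(x)=\Theta(z(x))$,*
$$
\frac{d^2}{dx^2}\Gamma(\vartheta(x),x)=\frac{\rho(\vartheta(x),x)\,z'(x)}{e(x)^2}\quad\text{on }(-R,R),\qquad\text{where }\tfrac12\le e\le2,\ \ |e'|\le1. \tag{4.4}
$$

The proof is given in Appendix A.

*Proof of Theorem 4.1.* We begin with (ii). Take $E\in\mathcal F_t\setminus\mathcal F_{t-}$ and put
$$
\xi=1+K\big(\mathbf 1_E-\mathbb P(E\mid\mathcal F_{t-})\big),\qquad R=K+1.
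$$
The bracket is centered and not a.s. zero, so $\mathbb P(\xi<0)>0$ for large $K$. Then $\mathbb E\xi^+>1$, that is, $\kappa(\xi)>0$. Since $M=1$ before $t$ and $M(t)=\xi$, the function $F$ jumps at $t$.

We turn to (i). By Lemma 4.1(ii), the clock
$$
G(t)=k^{-1}\big(m((0,t))\big)
$$
is well defined, continuous and nondecreasing, with $G(0)=0$. If $G$ vanishes on an initial interval, take $Z=0$ on the largest such interval and start from its end. We may therefore assume that $G>0$ on $(0,T]$.

**Step 1. The layers and their clocks.** Put
$$
\ell_1=\tfrac12,\qquad\ell_{n+1}=\exp(-\ell_n^{-3}),
$$
so that $\ell_{n+1}\le\ell_n/2$. Let $\varpi$ be smooth, equal to $0$ on $[-\frac12,\frac12]$ and to $\pi/2$ outside $(-1,1)$, and let $\chi=\cos^2\varpi$. For $t\in(2^{-i-1}T,2^{-i}T]$, let $\varepsilon(t)=\varepsilon_J$ with $J=[G(2^{-i-1}T),G(T)]$.

For $j\ge0$, let $G_j$ be a piecewise linear interpolant of $G$, with finitely many nodes in each of these dyadic intervals, including the endpoints. We choose the nodes so close that
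$$
|G_j(t)-G(t)|\le\frac{2^{-j}\,\ell_{j+1}^3\,\varepsilon(t)}{4|\chi|_{C^3}}. \tag{4.5}
$$
Each $G_j$ is nondecreasing and absolutely continuous, with $\int_0^TG_j'\,dt=G(T)$. For $n\ge1$ define
$$
\Theta_n(t,z)=G_0(t)+\sum_{j=1}^n\big(G_j(t)-G_{j-1}(t)\big)\chi(z/\ell_j).
$$
Then $\Theta_n(t,0)=G_n(t)$, and $\Theta_n(t,z)=G_0(t)$ for $|z|\ge\frac12$. On the zone $\ell_j/2\le|z|\le\ell_j$, where $j\le n$, we have
$$
\Theta_n=G_{j-1}\sin^2\varpi(z/\ell_j)+G_j\cos^2\varpi(z/\ell_j). \tag{4.6}
$$
Off these zones, $\Theta_n$ is locally equal to one of $G_0,\dots,G_n$.

By (4.5), $|\Theta_n(t,\cdot)-G(t)|_{C^3}\le\varepsilon(t)$. So Lemma 4.1(iii) applies for every $t>0$ and gives functions $z_n,\vartheta_n,e_n$ of $(t,x)$. Put
$$
\Gamma_n(t,x)=\Gamma(\vartheta_n(t,x),x).
$$
As a function of $x$, this is $C^1$, and it is convex by (4.4). It equals $1-x$ for $x\le-R$ and $0$ for $x\ge R$. Hence $\rho_n=\partial_{xx}\Gamma_n$ is a probability density on $(-R,R)$ with mean $1$, and
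$$
\Gamma_n(t,x)=\int(x'-x)^+\rho_n(t,x')\,dx'. \tag{4.7}
$$

**Step 2. Diffusions with these laws.** We read off a volatility from $\Gamma_n$ by Dupire's formula [4]. Differentiating $x=z_n+k(\Theta_n(t,z_n))$ shows that
$$
\partial_t\vartheta_n=(\partial_t\Theta_n)(t,z_n)\,\partial_xz_n
$$
away from the nodes. By Lemma 4.1(i) and (4.4),
$$
\partial_t\Gamma_n=\tfrac12\sigma_n^2\rho_n,\qquad\text{where }\ \sigma_n(t,x)=\sigma(x)\,e_n(t,x)\sqrt{(\partial_t\Theta_n)(t,z_n(t,x))}. \tag{4.8}
$$
We set $\sigma_n=0$ at the nodes and for $|x|\ge R$.

Let $Q_n=\sum_{j\le n}G_j'$, so that $\int_0^TQ_n\,dt=(n+1)G(T)$. On the $j$-th zone, (4.6) shows that $\sqrt{\partial_t\Theta_n}$ is the Euclidean norm of the vector
$$
\Big(\sqrt{G_{j-1}'}\,\sin\varpi(z/\ell_j),\ \sqrt{G_j'}\,\cos\varpi(z/\ell_j)\Big).
$$
Consequently
$$
\sigma_n(t,x)^2\le CQ_n(t),\qquad|\sigma_n(t,x)-\sigma_n(t,x')|^2\le C\ell_n^{-2}Q_n(t)|x-x'|^2, \tag{4.9}
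$$
where $C$ does not depend on $n$ or on the nodes.

For $\varphi\in C^2$, Taylor's formula and (4.7) give
$$
\int\varphi\,\rho_n(t,\cdot)\,dx=\varphi(-R)+(1+R)\varphi'(-R)+\int_{-R}^R\varphi''\,\Gamma_n(t,\cdot)\,dx .
$$
The function $\Gamma_n(\cdot,x)$ is locally Lipschitz on $(0,T]$ and tends to $(1-x)^+$ as $t\to0$. In view of (4.8) and (4.9), Lemma 2.3 applies. The strong solution of
$$
dM_n=\sigma_n(t,M_n)\,dW,\qquad M_n(0)=1,
$$
therefore has density $\rho_n(t,\cdot)$ at each $t>0$. In particular $|M_n|\le R$.

At $x=k(G_n(t))$ we have $z_n=0$ and $\vartheta_n=G_n(t)$, so $\Gamma_n(t,x)=1$. Thus
$$
\kappa(M_n(t))=k(G_n(t)). \tag{4.10}
$$

**Step 3. Strong convergence.** We have $\Theta_{n+1}=\Theta_n$ for $|z|\ge\ell_{n+1}$. Hence $z_{n+1}=z_n$, $e_{n+1}=e_n$ and $\sigma_{n+1}=\sigma_n$ outside the layer
$$
\{x\mid|z_{n+1}(t,x)|\le\ell_{n+1}\}.
$$
This layer has length at most $4\ell_{n+1}$. On it, $|x-k(\vartheta_{n+1})|\le\frac12$ and $0<\vartheta_{n+1}\le G(T)$. By (4.4) and Lemma 4.1(ii), $\rho_{n+1}\le C$ there, uniformly in $n$ and $t$. Together with (4.9), this gives
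$$
\mathbb E\int_0^T\big|(\sigma_{n+1}-\sigma_n)(t,M_{n+1}(t))\big|^2dt\le C(n+2)\ell_{n+1}.
$$
Itô's isometry, the Lipschitz bound for $\sigma_n$ and Gronwall's inequality now yield
$$
\|M_{n+1}(T)-M_n(T)\|^2\le C(n+2)\exp\big(C(n+1)\ell_n^{-2}-\ell_n^{-3}\big).
$$
Since $\ell_n^{-1}\ge2^n$, the square roots of the right side are summable.

Hence $\sigma_n(\cdot,M_n)$ converges in $L^2_{\mathbb F}(0,T;\mathbb R)$ to a process $Z$ adapted to the filtration of $W$. The martingale $M=1+\int_0^\cdot Z\,dW$ satisfies $|M|\le R$. By (2.4), (4.5) and (4.10),
$$
\kappa(M(t))=k(G(t))=m((0,t)).
$$
Proposition 4.1, with $\xi=M(T)$, finishes the proof. ∎

We next show that singular multipliers are typical, and that the dimension in Theorem 3.1 is exact. Fix $R\ge2$. For $2\le p<\infty$, let
$$
\mathcal X_p=\Big\{Z\in L^p_{\mathbb F}(0,T;\mathbb R)\ \Big|\ \Big|1+\int_0^TZ\,dW\Big|\le R\Big\},
$$
with the $L^p$ distance. Let $\mathcal X_\infty=\{Z\in\mathcal X_2\mid|Z|\le1\}$, with the $L^2$ distance. These are complete metric spaces. For $Z\in\mathcal X_p$, let $\mu_Z$ be the restriction to $(0,T)$ of the multiplier of (P$_\xi$) with $\xi=1+\int_0^TZ\,dW$. Recall that $Y=Z$.

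**Theorem 4.2.** *Let $2\le p\le\infty$. For every $Z$ in a dense $G_\delta$ subset of $\mathcal X_p$, the measure $\mu_Z$ is nonatomic and charges every open subinterval of $(0,T)$. It is concentrated on a Borel set of Hausdorff dimension $d_p$, and it vanishes on every Borel set of smaller dimension.*

The category argument is of the kind used for monotone functions in [14]. The approximating martingales are time-discrete analogues of sticky Brownian motion, which itself is not a strong solution of its equation [5].

*Proof.* Write $F_Z$ for the function in (4.1). By (2.4), $F_Z$ is continuous, and $Z\mapsto F_Z$ is continuous from $\mathcal X_p$ to $C[0,T]$. Also
$$
\mu_Z([s,t])^2\le R^2\int_s^t\mathbb EZ^2\,dr.
$$
So every $\mu_Z$ is nonatomic. By Lemma 2.1 it vanishes on sets of dimension less than $d_p$; for $p=2$ there is nothing to prove.

**Step 1. The approximation.** Fix $d\in(d_p,1)$ and $d'\in(d_p,d)$. If $p<\infty$, put $q=p$ and choose $\alpha$ with
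$$
\max\Big\{0,\frac12-d'\Big\}<\alpha<\frac{1-d'}p .
$$
This is possible precisely because $d'>d_p$. If $p=\infty$, put $q=2$ and $\alpha=0$.

For a large integer $N$, define $\varepsilon<T/N$ by $\varepsilon^{d'}=T/N$, and put $\beta=\varepsilon^{-\alpha}$. Then $\beta\ge1$ and $\beta\sqrt\varepsilon\le1$. As $N\to\infty$,
$$
N\beta\sqrt\varepsilon\to\infty,\qquad N\varepsilon\beta^q\to0,\qquad N\varepsilon^d\to0. \tag{4.11}
$$
Let $t_i=iT/N$, $s_i=t_{i+1}-\varepsilon$ and $E=\bigcup_{i<N}[s_i,t_{i+1}]$.

Let $Z\in\mathcal X_p$ be such that $M=1+\int_0^\cdot Z\,dW$ satisfies $|M|\le R-\eta$ for some $\eta>0$. Such $Z$ are dense, as multiplication by $1-\eta$ shows. We define $\widetilde M=1+\int_0^\cdot\widetilde Z\,dW$ recursively. Given $\widetilde M$ up to time $t_i$, put $k_i=\kappa(\widetilde M(t_i))$.

- On $[t_i,s_i)$, let $\widetilde Z=Z$ until $\widetilde M$ first belongs to $\{-R,k_i,R\}$, and $\widetilde Z=0$ afterwards.
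- On $[s_i,t_{i+1})$, let $\widetilde Z=\beta$ until $\widetilde M$ first belongs to $\{-R,R\}$, and $\widetilde Z=0$ afterwards.

Clearly $\widetilde Z\in\mathcal X_p$. On $[t_i,s_i]$ the process $\widetilde M$ does not cross $k_i$. So $(\widetilde M-k_i)^+$ is a martingale there, and $F_{\widetilde Z}=k_i$ on this interval. Hence $\mu_{\widetilde Z}$ is concentrated on $E$.

**Step 2. Little time is spent at the levels $k_i$.** Let $P_i=\mathbb P(\widetilde M(s_i)=k_i)$. Since $k_i\in[0,R-1]$, the interval with center $k_i$ and radius $\beta\sqrt\varepsilon$ lies in $[-R,R]$. On the event $\{\widetilde M(s_i)=k_i\}$, stop $\widetilde M$ when it leaves this interval. Optional stopping and Brownian scaling give
$$
\mathbb E\big((\widetilde M(t_{i+1})-k_i)^+\mid\mathcal F_{s_i}\big)\ge c_*\beta\sqrt\varepsilon
$$
on that event, with an absolute constant $c_*>0$. Using Jensen's inequality on the complementary event, we find
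$$
\mathbb E(\widetilde M(t_{i+1})-k_i)^+\ge1+c_*\beta\sqrt\varepsilon\,P_i.
$$
The map $k\mapsto\mathbb E(\widetilde M(t_{i+1})-k)^+$ is nonincreasing and $1$-Lipschitz, and it equals $1$ at $k_{i+1}$. Therefore
$$
k_{i+1}-k_i\ge c_*\beta\sqrt\varepsilon\,P_i .
$$
These increments sum to at most $R$. Let $D$ be the set of $(t,\omega)$ such that $t\in[t_i,s_i]$ and $\widetilde M(t)=k_i$ for some $i$. By (4.11),
$$
(dt\otimes\mathbb P)(D)\le\frac TN\sum_iP_i\le\frac{TR}{c_*N\beta\sqrt\varepsilon}\longrightarrow0. \tag{4.12}
$$

**Step 3. Convergence.** Let $\tau$ be the first time at which $|\widetilde M|=R$, with $\tau=\infty$ if there is none. Before $\tau$,
$$
|\widetilde Z-Z|\le|Z|\mathbf 1_{D\cup(E\times\Omega)}+\beta\mathbf 1_E .
$$
By (4.11) and (4.12), the right side tends to $0$ in $L^q$. On $\{\tau\le T\}$ we have $|\widetilde M(\tau)-M(\tau)|\ge\eta$, so
$$
\mathbb P(\tau\le T)\le\eta^{-2}\,\mathbb E\int_0^{\tau\wedge T}|\widetilde Z-Z|^2dt\longrightarrow0.
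$$
After $\tau$ we have $|\widetilde Z-Z|=|Z|$. It follows that $\widetilde Z\to Z$ in $\mathcal X_p$.

On $\{\tau>s_i\}$, conditionally on $\mathcal F_{s_i}$, the variable $\widetilde M(t_{i+1})$ falls on each side of $k_i$ with positive probability. Jensen's inequality is then strict. So for large $N$ we have $k_{i+1}>k_i$ for every $i$.

**Step 4. The category argument.** Let $\mathcal O(d,j)$ be the set of $Z\in\mathcal X_p$ for which there is a finite union $E_j$ of disjoint closed intervals $I_i$ with
$$
\sum_i|I_i|^d<2^{-j},\qquad\mu_Z\big((0,T)\setminus E_j\big)<2^{-j}.
$$
This set is open because $Z\mapsto F_Z$ is continuous. It is dense by Steps 1 and 3, since $N\varepsilon^d\to0$. For $s<t$, the set $\{Z\mid F_Z(t)>F_Z(s)\}$ is also open, and it is dense by Step 3.

Intersect these sets over all rational $d\in(d_p,1)$, all $j\in\mathbb N$ and all rational $s<t$ in $(0,T)$. By Baire's theorem the intersection is a dense $G_\delta$. For $Z$ in it, $\mu_Z$ charges every open interval. For each $d$, the set $\limsup_jE_j$ is $\mathcal H^d$-null and carries $\mu_Z$. The intersection of these sets over $d$ carries $\mu_Z$ and has dimension at most $d_p$. Since $\mu_Z\ne0$, the first paragraph of the proof shows that its dimension is exactly $d_p$. ∎

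**Remark 4.2.** Let $\psi$ be any process furnished by [8, Theorem 3.1] for (P$_\xi$) with the full tangent cones, and let $\psi_1$ be its $x$-component. Taking deterministic $z$ in Remark 2.1 gives $d\,\mathbb E\psi_1=-d\mu$. Hence, for the prices of Theorem 4.2, there is no subinterval of $(0,T)$ on which the paths of $\psi$ are a.s. absolutely continuous. The term $d\psi$ in the adjoint equation of [8] therefore cannot be replaced by an ordinary drift, even for this linear quadratic problem with $|Y|\le1$.

## Appendix A. Proof of Lemma 4.1

(i) Let $\Upsilon$ solve $d\Upsilon=\tanh\Upsilon\,dv+dW$, starting from $\upsilon_0=\operatorname{artanh}(1/R)$. By Itô's formula and pathwise uniqueness, $X=R\tanh\Upsilon$. By Girsanov's theorem, $\Upsilon(v)$ has the density
$$
\frac{\cosh\upsilon}{\cosh\upsilon_0}\,\frac1{\sqrt{2\pi v}}\exp\Big(-\frac v2-\frac{(\upsilon-\upsilon_0)^2}{2v}\Big). \tag{A.1}
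$$
This gives the smoothness of $\Gamma$ and the positivity of $\rho$. For $\varphi\in C_c^2(\mathbb R)$, the derivative $\frac d{dv}\mathbb E\varphi(X(v))$ equals $\int_{-R}^R\varphi''\Gamma_v\,dx$ by Taylor's formula, and $\frac12\int_{-R}^R\varphi''\sigma^2\rho\,dx$ by Itô's formula. Since $\varphi''$ can be any continuous function on $[-R,R]$, we get $\Gamma_v=\frac12\sigma^2\rho$.

(ii) Continuity follows from (2.4), and $k(0)=\kappa(1)=0$. We have $\Gamma(v,k(v))=1$ and $\Gamma_x<0<\Gamma_v$. The implicit function theorem then gives smoothness and $k'>0$.

The bounded martingale $X$ converges and has finite total quadratic variation, so $X(\infty)=\pm R$. The value $R$ has probability $(R+1)/(2R)$. Hence
$$
k(\infty)=R-\frac{2R}{R+1}>R-2.
$$

For small $v$, the condition $|x-k(v)|\le\frac12$ forces $x\in[-\frac12,\frac34]$. This interval does not contain the starting point $1$, so (A.1) bounds $\rho$ there. The remaining pairs $(v,x)$ lie in a compact subset of $(0,\infty)\times(-R,R)$.

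(iii) For small $\varepsilon_J$, the values of $\Theta$ lie in a fixed compact subset of $(0,\infty)$, and $1+k'(\Theta)\Theta'\in[\frac12,2]$. This gives the inverse $z(\cdot)$. Consider the ratio
$$
\frac{\frac{d^2}{dx^2}\Gamma(\vartheta(x),x)}{\rho(\vartheta(x),x)\,z'(x)},\qquad|x|<R .
$$
It equals $1$ where $|z(x)|>\frac12$, because $\vartheta$ is locally constant there. All other points $x$ lie in the compact interval $[-\frac12,R-\frac12]$.

On that interval, the ratio and its derivative are fixed continuous functions of $x$ and of $(\Theta,\Theta',\Theta'',\Theta''')(z(x))$. They equal $1$ and $0$, respectively, when the last three arguments vanish. By uniform continuity, they are uniformly as close to $1$ and $0$ as we wish once $\varepsilon_J$ is small. Defining $e^{-2}$ to be this ratio, we obtain (4.4). ∎
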